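\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}

\title{A Short Proof of Strong Consistency for Spectral Clustering of High-Dimensional Bipartite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study spectral clustering in the Bipartite Stochastic Block Model with $n_1$ type I nodes, $n_2$ type II nodes and maximal edge probability $p$. The main theorem of \citet{braun} bounds the $\ell_{2\to\infty}$ error of the leading eigenvectors of the hollowed Gram matrix when $n_1n_2p^2\ge C\log n_1$, and it implies exact recovery of the type I communities. The original argument combines a Feige--Ofek concentration bound with a leave-one-out analysis. We give a self-contained proof of about two pages, whose only probabilistic ingredients are one count of walks and Markov's inequality. The proof gives an explicit rate, removes the hypothesis $n_2p^2=o(1)$, and weakens the hypothesis $n_2\gtrsim n_1\log^2n_1$. We also show that the concentration bound used in the original argument fails in part of its stated range.
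\end{abstract}

\section{Introduction}
A bipartite graph records the interactions between two populations, such as readers and books. Often one population is much larger than the other, and each of its members has very few edges. The larger side cannot then be clustered, but the smaller side still can, by comparing numbers of common neighbors.

The spectral method does this by clustering the rows of the matrix of leading eigenvectors of these counts. Under the Bipartite Stochastic Block Model (BiSBM), Theorem~2 of \citet{braun} states that every row is close to its population value when $n_1n_2p^2\ge C\log n_1$.\footnote{All our references to statements and proofs in that paper concern the arXiv version dated August 2023. The journal version may differ.} Exact recovery follows, at the optimal order of sparsity.

The difficulty is that the entries of the similarity matrix are dependent. Braun first bounds the norm of the noise using a net, light and heavy pairs, decoupling and a discrepancy property. He then adapts the leave-one-out theory of \citet{lei}. We replace both parts by a single moment estimate, in which the dependence is handled by recording which entries of the adjacency matrix a walk has already used.

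\subsection{Main contributions}
\begin{itemize}
\item We give a short proof of Braun's theorem (Corollary~\ref{cor:braun}). One count (Lemma~\ref{lem:count}) controls both the norm of the noise and the entries of its powers applied to the signal. A geometric series then controls the eigenvectors. The only perturbation result we quote is Weyl's inequality. In particular, we need no leave-one-out construction, matrix concentration inequality or Davis--Kahan theorem.
\item The result we obtain is stronger (Theorem~\ref{thm:main}). It has an explicit rate, allows any polynomial failure probability, and needs neither a block structure nor an upper bound on $p$.
\item We show in Appendix~\ref{app} that the norm bound in Theorem~1 of \citet{braun} fails when $n_2\asymp n_1\log^2n_1$ and $n_1n_2p^2\asymp\log n_1$. Our proof does not use that bound, so it also closes the resulting gap in the main theorem.
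\end{itemize}

\subsection{Related work}
\paragraph{Spectral clustering of bipartite graphs.}
\citet{fp} proposed deleting the diagonal of the Gram matrix for this problem. \citet{nst} and \citet{bt} obtained exact recovery at $n_1n_2p^2\gtrsim\log n_1$ by refining a spectral estimate, and the latter paper showed that this order is necessary. For the spectral method alone, the leave-one-out bounds of \citet{cai} require $n_1n_2p^2\gtrsim\log^2(n_1+n_2)$. So do the results of \citet{qing}, which allow unbalanced communities and degree corrections. \citet{vl} prove weak consistency at lower densities after trimming. To our knowledge, \citet{braun} is the only earlier entrywise analysis at the optimal order.

\paragraph{Entrywise bounds for eigenvectors.}
At logarithmic degree, the usual tool is the leave-one-out method \citep{afwz,lei}. We follow a different route, due to \citet{ekyy} and developed by \citet{ebw}, which is the closest work in method; see also \citet{ctp} and \citet{msc}. From this line of work we borrow three ideas: expanding an eigenvector in a Neumann series, bounding the $k$th term through a moment of order inversely proportional to $k$, and using the spectral norm for the tail of the series. Sorting the steps of a walk into new and repeated ones is classical \citep{fk}.

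The block model analysis of \citet{ebw} needs independent noise entries and expected degree at least $\log^\xi n$ with $\xi>2$. What we add is a count that applies to the hollowed Gram matrix and loses only a factor $\sqrt N$ per step over $N$ steps. For $N\asymp\log n_1$, this is what the condition $n_1n_2p^2\ge C\log n_1$ can absorb.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$. The $i$th row and $j$th column of a matrix $M$ are $M_{i:}$ and $M_{:j}$. The symbol $\norm{\cdot}$ stands for the Euclidean norm of a vector and the spectral norm of a matrix. We also use $\norm M_{\max}=\max_{i,j}|M_{ij}|$ and $\norm M_{2\to\infty}=\max_i\norm{M_{i:}}$. For matrices with $r$ columns, the distance of \citet{lei} used in Braun's theorem is
\[
d_{2\to\infty}(U,U^*)=\min_{O\in\R^{r\times r},\ O^\top O=I}\norm{UO-U^*}_{2\to\infty}.
\]
The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide constant factors. Logarithms are natural, and $n_1\ge3$.

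\section{Model and algorithm description}
\subsection{The Bipartite Stochastic Block Model}
Throughout, $A\in\{0,1\}^{n_1\times n_2}$ has independent entries, with mean $P=(p_{il})$ and $p=\max_{i,l}p_{il}>0$.

In the BiSBM, the rows (type I nodes) are partitioned into communities $\calC_1,\dots,\calC_K$, and the columns (type II nodes) into $\calC'_1,\dots,\calC'_L$. The mean is $P=Z_1\Pi Z_2^\top$, where $\Pi\in[0,1]^{K\times L}$ and the columns of $Z_1$ and $Z_2$ are the indicator vectors of the communities. The corollaries use the assumptions of \citet{braun}, in which $K,L,\alpha,\beta,c_1$ are positive constants.

\begin{assumption}[Balance]\label{a:bal}
Every row community has size between $n_1/(\alpha K)$ and $\alpha n_1/K$. Every column community has size between $n_2/(\alpha L)$ and $\alpha n_2/L$.
\end{assumption}

Let $r$ be the rank of $B^*=PP^\top$. Write $B^*=U^*\Lambda^*U^{*\top}$, where $U^*\in\R^{n_1\times r}$ has orthonormal columns and $\Lambda^*$ is diagonal with entries $\lambda_1^*\ge\dots\ge\lambda_r^*>0$. The case $r<K$ is allowed.

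\begin{assumption}[Separation]\label{a:sep}
(i) The nonzero eigenvalues of $\Pi\Pi^\top$ are at least $\beta p^2$.
(ii) If $i$ and $j$ lie in different row communities, then $\|U^*_{i:}-U^*_{j:}\|\ge c_1/\sqrt{n_1}$.
\end{assumption}

\subsection{Algorithm description}
Given $A$, $K$ and $r$, the algorithm \texttt{Spec} proceeds as follows.
\begin{enumerate}
\item Compute the hollowed Gram matrix $B=AA^\top-\diag(AA^\top)$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.
\item Collect orthonormal eigenvectors for $\lambda_1,\dots,\lambda_r$ in $U\in\R^{n_1\times r}$.
\item Find $K$ centers such that the sum of the distances from the rows of $U$ to their nearest centers is within a factor $\kappa$ of the minimum. Label each row by its nearest center.
\end{enumerate}
The last step is approximate \texttt{k-medians}. Braun takes $\kappa$ slightly above $1+2/e$, and any constant will do here.

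\section{Main results}
Let $W=B-\E B$, fix $a\ge1$, and set
\[
d=n_1n_2p^2,\qquad
\nu=\frac{d}{1+n_1p}=\Big(\frac1{n_1n_2p^2}+\frac1{n_2p}\Big)^{-1},\qquad
\epsilon=100\sqrt{\frac{a\log n_1}{\nu}}.
\]
Here $d$ is the scale of the signal, and $\epsilon$ will be the relative size of the noise. Note that $\norm{B^*}_{\max}\le n_2p^2=d/n_1$. The first result says that each multiplication by $W$ increases this bound by a factor of at most $\epsilon d$.

\begin{theorem}\label{thm:conc}
If $\epsilon\le1$, then with probability at least $1-n_1^{-a}$,
\[
\norm W\le\frac{\epsilon d}2
\qquad\text{and}\qquad
\norm{W^kB^*}_{\max}\le(\epsilon d)^k\,\frac d{n_1}\quad\text{for all }k\ge1.
\]
\end{theorem}

The eigenvector bound is a deterministic consequence. Like Theorem~\ref{thm:conc}, it does not require $P$ to have a block structure.

\begin{theorem}\label{thm:main}
Suppose that $\lambda_r^*\ge\gamma d$ and $\eta:=\epsilon+n_1^{-1/2}\le\gamma/3$. Then with probability at least $1-n_1^{-a}$,
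\[
d_{2\to\infty}(U,U^*)\le\frac{10\,\eta}{\gamma^3\sqrt{n_1}}.
\]
\end{theorem}

The next two statements contain Theorem~2 and Corollary~1 of \citet{braun}, respectively.

\begin{corollary}\label{cor:braun}
Consider the BiSBM under Assumptions~\ref{a:bal} and~\ref{a:sep}(i). For all $a\ge1$ and $c>0$ there is a constant $C$ such that the following holds for large $n_1$. If
\begin{equation}\label{eq:sparse}
n_1n_2p^2\ge C\log n_1\qquad\text{and}\qquad n_2p\ge C\log n_1,
\end{equation}
then $d_{2\to\infty}(U,U^*)\le c/\sqrt{n_1}$ with probability at least $1-n_1^{-a}$. When $n_2\gtrsim n_1\log^2n_1$, the first condition in \eqref{eq:sparse} suffices.
\end{corollary}

\begin{corollary}\label{cor:exact}
If Assumption~\ref{a:sep}(ii) also holds and $C$ and $n_1$ are large enough, then with probability at least $1-n_1^{-a}$, \texttt{Spec} returns exactly the partition $\calC_1,\dots,\calC_K$.
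\end{corollary}

\section{Proof of Theorem \ref{thm:conc}}
Both inequalities come from the following moment bound.

\begin{lemma}\label{lem:count}
Let $v\in[-1,1]^{n_1}$ be deterministic, let $i\in[n_1]$, and let $k,q$ be positive integers with $N:=kq\le\nu$. Then
\[
\Big|\E\big[(W^kv)_i^{\,q}\big]\Big|\le\Big(4d\sqrt{N/\nu}\Big)^N.
\]
\end{lemma}

\begin{proof}
The diagonal of $W$ is zero, and $W_{jj'}=\sum_{l}(A_{jl}A_{j'l}-p_{jl}p_{j'l})$ for $j\ne j'$. Expand $(W^kv)_i^{\,q}$ as a sum over $q$ walks of length $k$ starting at $i$, and list their $N$ steps one walk after another. Step $t$ starts at a row $i_t$ determined by the earlier steps: $i_t=i$ if it begins a walk, and $i_t=j_{t-1}$ otherwise. It chooses a row $j_t\ne i_t$ and a column $l_t$. Since the entries of $v$ lie in $[-1,1]$,
\begin{equation}\label{eq:expand}
\Big|\E\big[(W^kv)_i^{\,q}\big]\Big|\le\sum_{(j_1,l_1),\dots,(j_N,l_N)}\big|\E[X_1\cdots X_N]\big|,
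\qquad X_t=A_{i_tl_t}A_{j_tl_t}-p_{i_tl_t}p_{j_tl_t}.
\end{equation}

Call step $t$ \emph{fresh} if $l_t\notin\{l_1,\dots,l_{t-1}\}$. If some column is chosen exactly once, its factor is centered and independent of the others, so the term vanishes. Thus only sequences with at most $N/2$ fresh steps contribute. For these we use
\[
|X_t|\le Y_t:=\max(A_{i_tl_t}A_{j_tl_t},\,p^2)\le1,
\]
and we put $w_t=\E[Y_1\cdots Y_t]$, with $w_0=1$.

Fix the first $t-1$ steps. The product $Y_1\cdots Y_{t-1}$ depends only on the entries of $A$ at the positions $(i_s,l_s)$ and $(j_s,l_s)$ with $s<t$. Call these positions \emph{visited}; there are at most $2N$ of them. The choice of $(j_t,l_t)$ is of one of three kinds.
\begin{enumerate}
\item \emph{The step is fresh.} There are at most $n_1n_2$ choices. The positions $(i_t,l_t)$ and $(j_t,l_t)$ are distinct and not visited, so $w_t=w_{t-1}\E Y_t\le2p^2w_{t-1}$.
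\item \emph{The step is not fresh, and $(j_t,l_t)$ is not visited.} There are at most $n_1N$ choices. Since $Y_t\le A_{j_tl_t}+p^2$ and $A_{j_tl_t}$ is independent of $Y_1\cdots Y_{t-1}$, we have $w_t\le2p\,w_{t-1}$.
\item \emph{The position $(j_t,l_t)$ is visited.} There are at most $2N$ choices, and $w_t\le w_{t-1}$.
\end{enumerate}
Hence the sum of $w_t$ over the fresh choices is at most $2d\,w_{t-1}$. Its sum over the other choices is at most $2N(1+n_1p)\,w_{t-1}=2d\,(N/\nu)\,w_{t-1}$.

Now prescribe the set $F\subset[N]$ of fresh steps, with $|F|\le N/2$. Summing $w_N$ over step $N$, then step $N-1$, and so on, shows that these sequences contribute at most
\[
(2d)^N(N/\nu)^{N-|F|}\le(2d)^N(N/\nu)^{N/2}
\]
to \eqref{eq:expand}. There are at most $2^N$ sets $F$.
\end{proof}

Let $h$ be the smallest even integer with $h\ge(a+3)\log n_1$. Then $h\le6a\log n_1$, and $\epsilon\le1$ gives $3h\le\nu$. Since $4\sqrt{18}\le100/(2e)$, Lemma~\ref{lem:count} yields
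\begin{equation}\label{eq:mom}
\Big|\E\big[(W^kv)_i^{\,q}\big]\Big|\le\Big(\frac{\epsilon d}{2e}\Big)^{kq}\qquad\text{whenever }kq\le3h.
\end{equation}

\paragraph{Step 1: the spectral norm.}
Take $k=h$, $q=1$ and $v$ the $i$th coordinate vector in \eqref{eq:mom}, and sum over $i$. As $h$ is even, $\E\norm W^h\le\E\tr W^h\le n_1(\epsilon d/(2e))^h$. By Markov's inequality, $\norm W\le\epsilon d/2$ except with probability $n_1e^{-h}$.

\paragraph{Step 2: powers $k\le h$.}
Let $v=(n_1/d)B^*_{:j}\in[-1,1]^{n_1}$, and let $q=2\lceil h/(2k)\rceil$. Then $q$ is even and $h\le kq\le3h$. By \eqref{eq:mom} and Markov's inequality,
\[
\prob\big(|(W^kv)_i|>(\epsilon d)^k\big)\le(2e)^{-kq}\le(2e)^{-h}.
\]
A union bound over $i,j\in[n_1]$ and $k\in[h]$ gives the claim for these powers, except with probability $n_1^2h(2e)^{-h}\le n_1^2e^{-h}$.

\paragraph{Step 3: powers $k>h$.}
Here $2^k\ge\sqrt{n_1}$. On the event of Step~1, the same vectors $v$ therefore satisfy
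\[
|(W^kv)_i|\le\norm W^k\sqrt{n_1}\le(\epsilon d)^k.
\]
The total failure probability is at most $(n_1+n_1^2)e^{-h}\le n_1^{-a}$. \qed

\section{Entrywise analysis of the spectral method}
\subsection{Preliminary results}
Assume the hypotheses of Theorem~\ref{thm:main}. For every $i$ we have $\gamma d\norm{U^*_{i:}}^2\le B^*_{ii}\le d/n_1$. Since $\sum_i\norm{U^*_{i:}}^2=r$, this gives
\begin{equation}\label{eq:inc}
\norm{U^*}_{2\to\infty}\le\frac1{\sqrt{\gamma n_1}}\qquad\text{and}\qquad r\le\frac1\gamma.
\end{equation}
In particular $\epsilon\le\gamma\le1$, so Theorem~\ref{thm:conc} applies. We work on its event from now on.

We have $B=B^*+W-D$, where $D=\diag(B^*)$ has norm at most $d/n_1$. Thus $\norm{B-B^*}\le\eta d$. Weyl's inequality says that the ordered eigenvalues of $B$ and $B^*$ differ by at most $\norm{B-B^*}$, so
\begin{equation}\label{eq:weyl}
\lambda_r\ge\tfrac23\gamma d\ge2\epsilon d.
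\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}
\paragraph{Step 1: one eigenvector.}
Let $u$ be a column of $U$, with eigenvalue $\lambda$. The eigenvalue equation reads $(\lambda I-W)u=B^*u-Du$. Since $\norm W\le\lambda/2$, we can expand $(\lambda I-W)^{-1}$ in a geometric series:
\[
u-\frac{B^*u}\lambda=\sum_{k\ge1}\frac{W^kB^*u}{\lambda^{k+1}}-(\lambda I-W)^{-1}Du.
\]
The last term has Euclidean norm at most $2d/(\lambda n_1)$. In the series, the dependence of $u$ on $W$ does not matter, because we only use $\norm u_1\le\sqrt{n_1}$:
\[
\norm{W^kB^*u}_\infty\le\norm{W^kB^*}_{\max}\norm u_1\le(\epsilon d)^k\frac d{\sqrt{n_1}}.
\]
By \eqref{eq:weyl}, $\epsilon d/\lambda\le1/2$ and $d/\lambda\le3/(2\gamma)$. Summing the series gives
\begin{equation}\label{eq:one}
\norm{u-\frac{B^*u}\lambda}_\infty\le\frac{2\epsilon d^2}{\lambda^2\sqrt{n_1}}+\frac{2d}{\lambda n_1}\le\frac{5\eta}{\gamma^2\sqrt{n_1}}.
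\end{equation}

\paragraph{Step 2: the rotation.}
Let $\Lambda=\diag(\lambda_1,\dots,\lambda_r)$ and $M=\Lambda^*U^{*\top}U\Lambda^{-1}$, so that $B^*U\Lambda^{-1}=U^*M$. Put $\delta=5\eta\gamma^{-5/2}$. Applying \eqref{eq:one} to each of the $r\le1/\gamma$ columns gives
\[
\norm{U-U^*M}_{2\to\infty}\le\frac\delta{\sqrt{n_1}},\qquad\text{and hence}\qquad\norm{U-U^*M}\le\delta.
\]
For a unit vector $x\in\R^r$ we have $\norm{Ux}=1$ and $\norm{U^*Mx}=\norm{Mx}$. So all singular values of $M$ lie within $\delta$ of $1$. Replacing them by $1$ produces an orthogonal matrix $O$ with $\norm{M-O}\le\delta$. By \eqref{eq:inc},
\[
\norm{U-U^*O}_{2\to\infty}\le\frac\delta{\sqrt{n_1}}+\norm{U^*}_{2\to\infty}\norm{M-O}\le\frac{2\delta}{\sqrt{\gamma n_1}}=\frac{10\,\eta}{\gamma^3\sqrt{n_1}}.
\]
The left side equals $\|UO^\top-U^*\|_{2\to\infty}$, which proves the theorem. \qed

\subsection{Proof of Corollary \ref{cor:braun}}
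Write $Z_1=V_1S_1$ and $Z_2=V_2S_2$, where $V_1,V_2$ have orthonormal columns and $S_1,S_2$ are diagonal, with the square roots of the community sizes as entries. The nonzero singular values of $P$ are those of $S_1\Pi S_2$. Hence $\Pi$ has rank $r$, and
\[
\lambda_r^*\ge\frac{n_1}{\alpha K}\cdot\beta p^2\cdot\frac{n_2}{\alpha L}=\gamma d,\qquad\text{where }\gamma=\frac\beta{\alpha^2KL}.
\]
Under \eqref{eq:sparse} we have $\eta\le100\sqrt{2a/C}+n_1^{-1/2}$. For large $C$ and $n_1$ this is at most $\min(\gamma/3,\,c\gamma^3/10)$, and Theorem~\ref{thm:main} gives the bound.

Finally, suppose that $n_2\ge c_0n_1\log^2n_1$ for a constant $c_0>0$, and that $d\ge C\log n_1$. Then $n_2p=\sqrt{dn_2/n_1}\ge\sqrt{c_0C}\log^{3/2}n_1$, which exceeds $C\log n_1$ for large $n_1$. \qed

\subsection{Proof of Corollary \ref{cor:exact}}
We use the usual rounding argument; compare \citet[Lemma~5.1]{lei}. Apply Corollary~\ref{cor:braun} with $c<c_1/(6+4\kappa\alpha K)$, and put $\rho=c/\sqrt{n_1}$ and $R=2(1+\kappa\alpha K)\rho$. The rows of $U^*=B^*U^*(\Lambda^*)^{-1}$ are constant on each community. So two rows of $U$ from the same community are within $2\rho$ of each other. Two rows from different communities are at distance at least $c_1/\sqrt{n_1}-2\rho>2R$.

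Taking one row from each community as a center costs at most $2n_1\rho$, so the computed centers cost at most $2\kappa n_1\rho$. By averaging, each $\calC_b$ contains a row within $2\kappa\alpha K\rho$ of some computed center $y_b$. All rows of $\calC_b$ are then within $R$ of $y_b$, and all other rows are farther than $R$ from it. Thus $y_1,\dots,y_K$ are distinct, so they are all of the centers, and each row of $\calC_b$ is assigned to $y_b$. \qed

\begin{remark}[Unknown rank]
\citet{braun} also estimates $r$ by the largest $s\le K$ with $\lambda_s-\lambda_{s+1}>T$. Since $\norm{B-B^*}\le\eta d$, Weyl's inequality shows that this estimate is correct whenever $2\eta d\le T<(\gamma-2\eta)d$. In the setting of Corollary~\ref{cor:exact}, one can take $T=\gamma d/2$. His Corollary~2 uses $T=d/\log\log n_1$, a choice justified there by the norm bound discussed in Appendix~\ref{app}. Our argument covers that particular threshold only when $\nu$ is at least a large constant times $\log n_1(\log\log n_1)^2$.
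\end{remark}

\appendix
\section{A lower bound on the norm of the noise}\label{app}
This appendix is not used in the proofs above. Theorem~1 of \citet{braun} asserts that $\norm W\lesssim\sqrt d$ with high probability when $d\gtrsim\log n_1$ and $n_2\gtrsim n_1\log^2n_1$. At the boundary of this range, a single column of high degree violates the bound. The same mechanism is familiar for sparse random graphs \citep{ks}.

\begin{proposition}
Fix $C>0$. Let $n_2=\lceil n_1\log^2n_1\rceil$ and $d=C\log n_1$, and suppose that $p_{il}\ge p/2$ for all $i,l$. Then, with probability tending to one,
\[
\norm W\ge\frac{\log n_1}{3\log\log n_1}.
\]
In particular, $\norm W/\sqrt d\to\infty$ in probability.
\end{proposition}

\begin{proof}
We have $n_1p\sim\sqrt{C/\log n_1}$ and $n_2p^2\to0$. Let $s=\lfloor\log n_1/(2\log\log n_1)\rfloor$. For large $n_1$, a given column of $A$ has exactly $s$ ones with probability at least
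\[
\binom{n_1}s\Big(\frac p2\Big)^s(1-p)^{n_1}\ge\frac12\Big(\frac{n_1p}{2s}\Big)^s\ge\frac12(\log n_1)^{-3s/2}\ge\frac12n_1^{-3/4}.
\]
There are at least $n_1$ independent columns, so such a column exists with probability at least $1-\exp(-n_1^{1/4}/2)$. Let $x$ be that column divided by $\sqrt s$. For distinct $i,j$ in its support, $W_{ij}\ge1-n_2p^2$. Therefore $\norm W\ge x^\top Wx\ge(s-1)(1-n_2p^2)$, which gives the claim for large $n_1$.
\end{proof}

For example, take balanced communities with $K=L=2$, and let $\Pi$ have diagonal entries $p$ and off-diagonal entries $p/2$. For large $C$ this model satisfies all the hypotheses of Theorems~1 and~2 of \citet{braun}. The norm bound fails for it, while the eigenvector bound holds by Corollary~\ref{cor:braun}.

\end{document}
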